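# An Exact Convergence Condition for Fixed-Penalty Nonlinear Rescaling Multiplier Algorithms in Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** For feasible convex programs, we study the multiplier algorithm with update $\lambda_i\leftarrow\lambda_i\phi'(cg_i(x))$. Here $\phi$ is a smooth increasing convex transformation with $\phi'(0)=\phi''(0)=1$, all constraints share one penalty parameter, and the subproblems are solved exactly. For fixed $c$, the multipliers converge to a dual solution on every program that has one if and only if $\phi'(t)\ge e^t$ on the whole domain of $\phi$. Under this inequality we show that they also have finite length, with no uniqueness or error bound assumption. If the inequality fails at one point, there is a smooth convex program with two variables and three linear constraints on which the algorithm converges to a wrong value from an open set of initial multipliers. This applies to the log-sigmoid transformation and to every transformation with a quadratic right tail. For the log-sigmoid and some other transformations, failure can occur even when the penalty parameter grows geometrically.

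**Key–Words:** convex programming, multiplier algorithm, nonlinear rescaling, global convergence, finite length

## 1 Introduction

The method of multipliers goes back to Hestenes [7] and Powell [17]. For convex programs, Rockafellar [18] showed that its multipliers converge whenever a dual solution exists, even with a fixed penalty parameter. Many nonquadratic versions followed, among them the exponential method [9, 23], the modified barrier methods [13] and the log-sigmoid method [14]. These three are instances of nonlinear rescaling [16].

We consider the convex program

$$(P)\qquad \min_{x\in\Omega} f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ i=1,\dots,m;\qquad h_j(x)=0,\ j=1,\dots,l,$$

where $\Omega\subseteq\mathbb R^n$ is convex, $f,g_i:\Omega\to\mathbb R$ are convex and the $h_j$ are affine. We always assume that (P) is feasible. Write $G=(g,h)$ and $y=(\lambda,\mu)$. The dual problem is

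$$(D)\qquad \max_{y\in\mathbb R^m_+\times\mathbb R^l}\theta(y),\qquad \theta(y)=\inf_{x\in\Omega}\{f(x)+\langle y,G(x)\rangle\},$$

and its value $\theta^*$ is less than $+\infty$.

Our starting point is the algorithm of Zhu, Tang, Wang and Ding [24], who insert a convex function $\phi$ into Rockafellar's augmented Lagrangian. For a violated constraint their term equals

$$\frac1c\lambda_i\phi(cg_i(x))+\frac1{2c}\phi(cg_i(x))^2 .$$

Their proof sends $c$ to infinity and relies on the second summand. Convergence of the multipliers is obtained under linear independence of the active gradients, and their experiments suggest that the choice of $\phi$ matters. This raises the question of which $\phi$ make the first summand, the nonlinear rescaling term, work on its own with $c$ fixed.

Nonlinear rescaling is dual to an entropy-like proximal method [21]. The convergence theory of Iusem, Svaiter and Teboulle [8] and Teboulle [22] (see also [16]) is built on an inequality which, for $\phi'(0)=\phi''(0)=1$, reads

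$$\phi'(t)\ge e^t\quad\text{for all }t\text{ in the domain of }\phi. \tag{E}$$

Its conjugate form is $(\phi^*)'(r)\le\ln r$. Several popular transformations violate (E). Global convergence for such transformations has been obtained by giving each constraint its own parameter of order $1/\lambda_i$ [1, 3, 15, 19], which is a different algorithm. To our knowledge, it was not known whether (E) is needed for the original one.

We prove two results.

1. *Condition (E) is necessary.* If it fails, then for each fixed $c$ the multipliers can converge to a nonoptimal point. This happens on a smooth convex program with a Slater point and a unique nondegenerate solution (Theorems 11 and 12). For some transformations it also happens with geometrically increasing parameters (Theorem 13).
2. *Condition (E) gives finite length.* If (D) has a solution and the parameters stay between two positive constants, then $\sum_k\|y^{k+1}-y^k\|<\infty$ (Theorem 7). For the exponential and modified barrier methods, any parameters with $\sum_kc_k=\infty$ are allowed.

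Finite length is known for Euclidean gradient curves and proximal sequences of convex functions that have minimizers [12, 5]. It is also known for bounded self-contracted curves in finite-dimensional normed spaces [20] and in certain metric spaces [25, 10]. These results do not apply here. The natural distance is the relative entropy, which is asymmetric, has no triangle inequality and is singular where a multiplier vanishes. We adapt Zolotov's idea [25] that a long self-contracted curve contains many points with no nearly straight triple, and give a proof that needs no triangle inequality. Our counterexamples use a convex function with an oscillating valley, a device known from ill-behaved central paths [6, 4].

Section 2 states the algorithm and proves finite length. Section 3 contains the counterexamples and the resulting equivalence. Section 4 concludes.

## 2 Multiplier Algorithms

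For $\lambda\in\mathbb R^m_{++}$, $\mu\in\mathbb R^l$ and $c>0$, let

$$L(x,\lambda,\mu,c)=f(x)+\sum_{j=1}^l\mu_jh_j(x)+\frac c2\sum_{j=1}^lh_j^2(x)+\frac1c\sum_{i=1}^m\lambda_i\phi(cg_i(x)).$$

The function $\phi$ is finite on $(-\infty,b)$, where $0<b\le+\infty$, and equals $+\infty$ elsewhere. Throughout the paper we assume:

- $(A_1)$ $\phi$ is convex and twice continuously differentiable on $(-\infty,b)$, with $\phi'>0$;
- $(A_2)$ $\phi(0)=0$ and $\phi'(0)=\phi''(0)=1$;
- $(A_3)$ $\phi''$ is Lipschitz continuous near $0$.

**Algorithm 1.**

*Step 0.* Choose $\lambda^0\in\mathbb R^m_{++}$, $\mu^0\in\mathbb R^l$ and parameters $c_k>0$. Set $k:=0$.

*Step 1.* Find a minimizer $x^k$ of $L(\cdot,\lambda^k,\mu^k,c_k)$ over $\Omega$.

*Step 2.* Put $\lambda_i^{k+1}=\lambda_i^k\phi'(c_kg_i(x^k))$ and $\mu_j^{k+1}=\mu_j^k+c_kh_j(x^k)$. Increase $k$ by one and return to Step 1.

**Remark 2.** A *run* is an infinite sequence generated in this way, so its subproblems have minimizers. The condition $\phi''(0)=1$ is only a normalization. If $\phi''(0)=\kappa>0$, replace $\phi(t)$, $g_i$ and $\lambda_i$ by $\kappa\phi(t/\kappa)$, $\kappa g_i$ and $\lambda_i/\kappa$. In the original variables, (E) becomes $\phi'(t)\ge e^{\kappa t}$.

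Write $y^k=(\lambda^k,\mu^k)$ and $\theta_k=\theta(y^k)$. For $\lambda\ge0$ and $\lambda'>0$, define

$$D(y,y')=\sum_{i=1}^m\Big(\lambda_i\ln\frac{\lambda_i}{\lambda_i'}-\lambda_i+\lambda_i'\Big)+\frac12\sum_{j=1}^l(\mu_j-\mu_j')^2 ,$$

with $0\ln0=0$. Applying $\ln r\ge1-1/r$ to $r=\sqrt{\lambda_i/\lambda_i'}$ gives

$$D(y,y')\ge\sum_i\big(\sqrt{\lambda_i}-\sqrt{\lambda_i'}\big)^2+\tfrac12\|\mu-\mu'\|^2. \tag{1}$$

Let $K\ge0$ be the least constant such that

$$(1-t)\phi'(t)-1\le K\,t(\phi'(t)-1)\qquad\text{for all }t<b. \tag{2}$$

Such a constant exists. For $t\ne0$ we have $t(\phi'(t)-1)>0$, and dividing the left side of (2) by it gives $1/t-1/(\phi'(t)-1)-1$. This is bounded near $0$ by $(A_2)$ and $(A_3)$, and away from $0$ because $\phi'$ is monotone.

The first lemma is an estimate of the type used in [8, 22].

**Lemma 3.** *Along any run, $\theta_k$ is finite for $k\ge1$. With $t_i=c_kg_i(x^k)$, we have for $k\ge1$*

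$$0\le e_k:=\sum_i\lambda_i^kt_i(\phi'(t_i)-1)+c_k^2\|h(x^k)\|^2\le c_k(\theta_{k+1}-\theta_k). \tag{3}$$

*If (E) holds, then for $k\ge1$ and all $y\in\mathbb R^m_+\times\mathbb R^l$,*

$$D(y,y^k)-D(y,y^{k+1})\ge c_k(\theta(y)-\theta_{k+1})-Kc_k(\theta_{k+1}-\theta_k). \tag{4}$$

*Proof.* Let $x\in\Omega$. On the segment from $x^k$ to $x$, bound $f$ and the $g_i$ by their chords. Since $\phi$ is increasing, this gives an upper bound for $L$ that is exact at $x^k$. The derivative of this bound at $x^k$ is therefore nonnegative:

$$f(x)-f(x^k)+\langle y^{k+1},G(x)-G(x^k)\rangle\ge0 .$$

Hence

$$\theta_{k+1}=f(x^k)+\langle y^{k+1},G(x^k)\rangle,\qquad \theta(y)\le\theta_{k+1}+\langle G(x^k),y-y^{k+1}\rangle. \tag{5}$$

Taking $y=y^k$ gives (3).

By (E), the contribution of $\lambda_i$ to the left side of (4) satisfies

$$\lambda_i\ln\phi'(t_i)+\lambda_i^k-\lambda_i^{k+1}\ge t_i(\lambda_i-\lambda_i^{k+1})-\lambda_i^k\big[(1-t_i)\phi'(t_i)-1\big].$$

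The contribution of $\mu_j$ is at least $c_kh_j(x^k)(\mu_j-\mu_j^{k+1})$. Adding these and using (2), (3) and (5) proves (4). □

The next lemma is a reverse triangle inequality for each summand of $D$.

**Lemma 4.** *Let $d(x,a)=x\ln(x/a)-x+a$ on $(0,\infty)^2$, or $d(x,a)=\frac12(x-a)^2$ on $\mathbb R^2$. If $a'$ lies between $a$ and $a''$, then*

$$d(a'',a)-d(a'',a')\ge\tfrac12\sqrt{d(a'',a)\,d(a',a)} .$$

*Proof.* We may assume $a'\ne a$. Write $e(x)=d(x,a)=q(x)(x-a)^2$. The left side equals $e(a')+e'(a')(a''-a')$. Convexity gives $e'(a')(a'-a)\ge e(a')$, so the left side is at least

$$e(a')\frac{a''-a}{a'-a}=q(a')\,|a'-a|\,|a''-a|.$$

It now suffices to show that $q(a')\ge q(a'')/2$. In the quadratic case $q$ is constant. In the entropy case,

$$q(x)=\int_0^1\frac{1-s}{a+s(x-a)}\,ds$$

is decreasing, with $q(0^+)=1/a$ and $q(a)=1/(2a)$. This covers both orders $a<a'\le a''$ and $a''\le a'<a$. □

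The main step is purely combinatorial.

**Lemma 5.** *Let $\delta(i,j)\ge0$, $0\le i\le j\le N$, be nonincreasing in $i$, with $\delta(j,j)=0$. Let $0<\alpha\le1$ and let $R\ge3$ be an integer. Suppose that any $R$ distinct indices include three, $i<j<k$, such that*

$$\delta(i,k)-\delta(j,k)\ge\alpha\,\delta(i,j). \tag{6}$$

*Then*

$$\sum_{i<N}\delta(i,i+1)\le2(48/\alpha)^R\max_j\delta(0,j).$$

*Proof.* Adding $\epsilon(j-i)$ to $\delta(i,j)$ preserves the hypotheses. Letting $\epsilon\downarrow0$ afterwards, we may assume that all steps $w_i=\delta(i,i+1)$ are positive.

Put $\tau_i=w_0+\dots+w_{i-1}$ and $T=\tau_N$. For $t\in[0,T)$, let $\iota(t)$ be the index $i$ with $\tau_i\le t<\tau_{i+1}$. For $J=[s,t]\subset[0,T)$, define

$$E(J)=\max\{\delta(i,j):\iota(s)\le i\le j\le\iota(t)+1\}.$$

The maximum is attained with $i=\iota(s)$. Also, $E$ is monotone under inclusion, and $E(J)\ge w_{\iota(t')}$ for every $t'\in J$.

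Let $\rho_q=\frac12(\alpha/48)^{R-q}$ for $0\le q\le R$, and suppose the conclusion fails. We construct nested closed intervals $I_q$ of length $r_q$ and nonincreasing functions $U_q$ on $I_q$ such that

$$E(I_q)\le2\rho_qr_q,\qquad \operatorname{osc}(U_q,I_q)\le2\rho_qr_q. \tag{7}$$

Here $\operatorname{osc}$ denotes the total decrease over the interval. The choice $I_0=[0,T/2]$, $U_0=0$ satisfies (7). Suppose $I_{q-1}$ and $U_{q-1}$ are given, with $q\le R$.

*Choice of a center.* There is a point $t$ in the closed middle third of $I_{q-1}$ such that

$$\operatorname{osc}(U_{q-1},[t-r,t+r])\le24\rho_{q-1}r\qquad\text{for }0<r\le r_{q-1}/3. \tag{8}$$

Otherwise the middle third is covered by intervals $(t-r,t+r)$ violating (8). A minimal finite subcover splits into two families of disjoint intervals, and its radii sum to at least $r_{q-1}/6$. The corresponding oscillations sum to more than $4\rho_{q-1}r_{q-1}$, which contradicts (7).

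*Choice of a radius.* Let $r_q$ be the largest number $r=2^{-\nu}r_{q-1}/6$, $\nu=0,1,\dots$, with $E([t-r,t+r])>\rho_qr$. It exists because $w_{\iota(t)}>0$. Put

$$W_q=[t-2r_q,t+2r_q]\subseteq I_{q-1},\qquad I_q=[t-2r_q,t-r_q].$$

Then

$$E(W_q)\le2\rho_qr_q,\qquad\operatorname{osc}(U_{q-1},W_q)\le\alpha\rho_qr_q. \tag{9}$$

The first inequality follows from maximality if $\nu>0$, and from (7) if $\nu=0$. The second follows from (8).

*Choice of an index.* Choose $k_q\le\iota(t+r_q)+1$ with $\delta(\iota(t-r_q),k_q)>\rho_qr_q$. Then $\tau_{k_q}>t-r_q$. Since $w_{\iota(t+r_q)}\le E(W_q)\le r_q$, we also have $\tau_{k_q}\le t+2r_q$. Thus $\tau_{k_q}$ lies in $W_q$, strictly to the right of $I_q$.

On $I_q$, the function $u_q(s)=\delta(\iota(s),k_q)$ is nonincreasing, with values in $(\rho_qr_q,2\rho_qr_q]$. By (9), the interval $I_q$ and the function $U_q=U_{q-1}+u_q$ satisfy (7). This completes the construction.

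We have obtained indices $k_R<\dots<k_1$. Any three of them, $i<j<k$, have the form $i=k_{q''}$, $j=k_q$, $k=k_{q'}$ with $q'<q<q''$. Then $\tau_i\in I_q$ and $\tau_i,\tau_j\in W_q$. As $u_{q'}$ is one of the nonincreasing summands of $U_{q-1}$, (9) yields

$$\delta(i,k)-\delta(j,k)=u_{q'}(\tau_i)-u_{q'}(\tau_j)\le\alpha\rho_qr_q<\alpha u_q(\tau_i)=\alpha\delta(i,j).$$

So no triple of these $R$ indices satisfies (6), a contradiction. □

Lemmas 4 and 5 give a length bound that does not refer to any algorithm.

**Theorem 6.** *Let $y^1,y^2,\ldots\in\mathbb R^m_{++}\times\mathbb R^l$, let $\sigma_1\le\sigma_2\le\cdots$ be real numbers, and let $0<\beta\le1$. Put $F(i,j)=D(y^j,y^i)+\sigma_j-\sigma_i$ for $i\le j$. If*

$$F(i,k)-F(i+1,k)\ge\beta(\sigma_k-\sigma_i)\qquad\text{for all }i<k, \tag{10}$$

*then, with $C$ depending only on $m+l$ and $\beta$,*

$$\sum_{k\ge1}\sqrt{F(k,k+1)}\le C\sup_k\sqrt{F(1,k)}.$$

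*Proof.* Let $p=m+l$ and $\delta=\sqrt F$. By (10), $\delta$ is nonincreasing in its first argument.

The number $F(i,j)$ is a sum of $p+1$ nonnegative terms: one for each coordinate, and $\sigma_j-\sigma_i$. Color the pair $i<j$ by two pieces of data: the set of coordinates in which $y^j\ge y^i$, and the position of a largest term. There are at most $2^p(p+1)$ colors. By Ramsey's theorem, there is $R=R(p)$ such that any $R$ indices include $i<j<k$ whose three pairs have the same color.

For such a triple, every coordinate of $y^j$ lies between those of $y^i$ and $y^k$. By Lemma 4, all $p+1$ terms of $F(i,k)-F(j,k)$ are nonnegative. Consider two cases.

*Case 1.* The common largest term belongs to a coordinate. Lemma 4 in that coordinate gives

$$F(i,k)-F(j,k)\ge\frac{\delta(i,k)\,\delta(i,j)}{2(p+1)}.$$

*Case 2.* The common largest term is the $\sigma$-term. Then (10) gives

$$F(i,k)-F(j,k)\ge\beta(\sigma_k-\sigma_i)\ge\beta\sqrt{(\sigma_k-\sigma_i)(\sigma_j-\sigma_i)}\ge\frac{\beta\,\delta(i,k)\,\delta(i,j)}{p+1}.$$

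If $\delta(i,k)>0$, dividing by $\delta(i,k)+\delta(j,k)\le2\delta(i,k)$ gives (6) with $\alpha=\beta/(4(p+1))$. If $\delta(i,k)=0$, then $y^i=y^j=y^k$ and $\sigma_i=\sigma_j=\sigma_k$, so (6) is trivial. Now apply Lemma 5 to each initial segment of the sequence. □

With $\sigma_k\equiv0$, Theorem 6 and (1) show that a bounded sequence has finite length if $D(y^k,y^i)$ is nonincreasing in $i\le k$. This also covers bounded sequences of the entropic Bregman gradient method for relatively smooth convex problems, with step size at most the reciprocal of the smoothness constant [2, 11].

We return to Algorithm 1. In the next theorem, convergence itself is essentially known [8, 22, 23]. The length bound is new.

**Theorem 7.** *Assume (E) and one of the following conditions:*

*(a) $0<c_{\min}\le c_k\le c_{\max}<\infty$ for all $k$;*

*(b) $(1-t)\phi'(t)\le1$ for all $t<b$, and $\sum_kc_k=\infty$.*

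*Put $M=Kc_{\max}+c_{\min}$ in case (a) and $M=0$ in case (b). Then every run has the following properties.*

1. *$\theta_k\uparrow\theta^*$. If (D) has no solution, then $\|y^k\|\to\infty$.*
2. *If (D) has a solution, then $y^k$ converges to a solution of (D), and*

$$\sum_{k\ge1}\sqrt{D(y^{k+1},y^k)+M(\theta_{k+1}-\theta_k)}\le C\sup_{k\ge1}\sqrt{D(y^k,y^1)+M(\theta^*-\theta_1)}<\infty. \tag{11}$$

*In part 2, both $\{y^k\}$ and $\{\sqrt{\lambda^k}\}$ therefore have finite length. In case (a), $C$ depends only on $m+l$, $K$ and $c_{\max}/c_{\min}$. In case (b), it depends only on $m+l$.*

*Proof.* In case (b) we have $K=0$, so $Kc_k\le M$ in both cases. By (3), $\theta_k$ is nondecreasing. Summing (4) gives

$$D(y,y^{N+1})+\sum_{k=1}^Nc_k(\theta(y)-\theta_{k+1})\le D(y,y^1)+M(\theta^*-\theta_1). \tag{12}$$

Since $\sum_kc_k=\infty$, no $y$ can have $\theta(y)>\lim_k\theta_k$. Hence $\theta_k\uparrow\theta^*$. As $\theta$ is upper semicontinuous, every limit point of $\{y^k\}$ solves (D). This proves part 1.

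If $y$ solves (D), then (12) and (1) show that $\{y^k\}$ is bounded. Since $\lambda^1>0$, the supremum in (11) is finite.

Take $\sigma_k=M\theta_k$, and apply (4) at iteration $i$ with $y=y^k$, where $k>i$. In case (a) this gives

$$F(i,k)-F(i+1,k)\ge c_i(\theta_k-\theta_{i+1})+c_{\min}(\theta_{i+1}-\theta_i)\ge c_{\min}(\theta_k-\theta_i),$$

which is (10) with $\beta=c_{\min}/M$. In case (b) it gives (10) with $\sigma_k\equiv0$ and $\beta=1$. Theorem 6 now yields (11). Finite length and convergence follow from (1) and boundedness. □

Both (E) and the inequality in (b) hold for the exponential function $e^t-1$ and for the modified barriers $-\ln(1-t)$ and $2t/(2-t)$.

Finite length also makes the errors in the primal objective absolutely summable, without averaging.

**Corollary 8.** *Assume (E) and (a), and let (D) have a solution. Then every run satisfies*

$$\sum_k\Big(|f(x^k)-\theta^*|+\|h(x^k)\|+\sum_i\lambda_i^{k+1}|g_i(x^k)|\Big)<\infty .$$

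*Proof.* By (3) and (11), $\sum_k\sqrt{e_k}<\infty$. This handles the terms $\|h(x^k)\|$. There is $\kappa>0$ with $|\phi'(t)-1|\ge\kappa\min\{|t|,1\}$, so

$$\lambda_i^{k+1}|t_i|\le e_k+\lambda_i^k|t_i|\le e_k+e_k/\kappa+\sqrt{\lambda_i^ke_k/\kappa}.$$

The right side is summable. By (5), so is $|f(x^k)-\theta_{k+1}|$. Finally, $\sum_k(\theta^*-\theta_{k+1})<\infty$ by (12). □

## 3 Counterexamples

The following transformations satisfy $(A_1)$–$(A_3)$ and violate (E).

1. The log-sigmoid function $\phi_1(t)=\ln\frac{1+e^{2t}}2$.
2. The Chen–Harker–Kanzow–Smale function $\phi_2(t)=t+\sqrt{1+t^2}-1$.
3. The function $\phi_3$ that equals $e^t-1$ up to some positive point and continues as its second-order Taylor polynomial there.
4. The quadratic-logarithmic function of [3], also tested in [24]: $\phi_4(t)=t+t^2/2$ for $t\ge-\frac12$, and $\phi_4(t)=-\frac14\ln(-2t)-\frac38$ otherwise.

More generally, any transformation that is quadratic for large $t$ violates (E).

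The idea of the counterexamples is as follows. When (E) fails, the values $cg_i(x^k)$ can have a positive mean while $\ln\phi'(cg_i(x^k))$ has a negative mean. A constraint can then be violated on average while its multiplier tends to zero. We build a convex objective that forces the iterates to oscillate in this way.

**Example 9.** Let $\epsilon>0$ and $0<s\le1$. Let $a>0$ and $\zeta$ be $C^\infty$ functions on $(0,\epsilon)$, with $\zeta$ bounded. Assume that $a$, $a\zeta$ and all their derivatives tend to $0$ at $0$. Fix $X\ge\max\{\epsilon,\sup|\zeta|\}$, and choose $C^\infty$ functions on $\mathbb R$ as follows:

- $A\ge0$ is supported in $[0,\epsilon/2]$ and equals $a$ on $(0,\epsilon/4]$, and $B=A\zeta$ is extended by zero;
- $H\ge0$ is convex and vanishes on $[-X,X]$, with $H''(u)\ge1$ and $H(u)>|u|+X+1$ for $|u|\ge X+1$;
- $\chi\ge0$ has compact support and equals $1$ on $[-X-1,X+1]$.

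For $x=(u,v)\in\Omega=\mathbb R^2$, consider

$$\begin{aligned}\min\ \ &f(x)=\tfrac12v^2+H(u)+\eta^2\chi(u)\big(A(v)u-B(v)\big)^2\\ \text{s.t.}\ \ &g_1=-v\le0,\qquad g_2=u-v\le0,\qquad g_3=s(\epsilon-u)\le0.\end{aligned}$$

We fix $\eta>0$ so small that $f$ is convex. To see that this is possible, note that the last term of $f$ has a Hessian that is uniformly $O(\eta^2)$. This settles the region $|u|\ge X+1$. For $|u|<X+1$ we have $f_{vv}\ge\frac12$, $f_{uu}\ge2\eta^2A^2$ and

$$|f_{uv}|=2\eta^2\big|A'(Au-B)+A(A'u-B')\big|\le C_0\eta^2A,$$

because $|B|\le XA$. So the determinant of the Hessian is nonnegative when $C_0\eta\le1$.

The feasible set is $\{v\ge u\ge\epsilon\}$, and Slater's condition holds. The unique solution is the vertex $(\epsilon,\epsilon)$, and $\theta^*=\epsilon^2/2$. The active gradients are linearly independent, and the unique multiplier $(0,\epsilon,\epsilon/s)$ is strictly complementary.

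We say that a run on this program *stalls* if

$$\lambda^k\to0,\qquad v^k\to0,\qquad f(x^k)\to0 .$$

Since $\theta(0)=0<\theta^*$, the limit multiplier and the limit value are then both wrong. Moreover $g_2(x^k)+g_3(x^k)/s=\epsilon-v^k\to\epsilon$. Hence neither the iterates nor their ergodic averages have a feasible limit point.

**Lemma 10.** *In Example 9, let $\lambda>0$ and $c>0$. Let $\bar v\in(0,\lambda_1]$ be the root of $\bar v=\lambda_1\phi'(-c\bar v)$. Assume $\bar v<\epsilon$, and put $\bar x=(\zeta(\bar v),\bar v)$. Assume also that $cg_i(\bar x)<b$ for $i=2,3$, and that*

$$z:=\lambda_2\phi'(cg_2(\bar x))+\lambda_3\phi'(cg_3(\bar x))\le1 .$$

*Then every $x=(u,v)$ with $L(x,\lambda,c)\le L(\bar x,\lambda,c)$ satisfies*

$$\tfrac14(v-\bar v)^2+H(u)+\eta^2\big(A(v)u-B(v)\big)^2\le2(X+1)z. \tag{13}$$

*Proof.* The function $\frac12v^2+\frac{\lambda_1}c\phi(-cv)$ is $1$-strongly convex and has its minimum at $\bar v$. The last two terms of $f$ vanish at $\bar x$. Bound the terms of $L$ that contain $g_2$ and $g_3$ from below by their tangents at $\bar x$. This gives

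$$\tfrac12(v-\bar v)^2+H(u)+\eta^2\chi(u)(Au-B)^2\le z\big(|u|+X+|v-\bar v|\big).$$

Since $z|v-\bar v|\le\frac14(v-\bar v)^2+z$, we obtain

$$\tfrac14(v-\bar v)^2+H(u)+\eta^2\chi(u)(Au-B)^2\le z(|u|+X+1).$$

By the choice of $H$, this forces $|u|<X+1$. Hence $\chi(u)=1$, and (13) follows. □

We use one more observation. Dividing $f$ and all $g_i$ by a positive constant, and multiplying all $c_k$ by it, does not change the iterates. The programs in the next theorems are those of Example 9, up to this scaling.

**Theorem 11.** *Suppose that $\phi'(t_0)<e^{t_0}$ for some $t_0<b$, and let $c_k\equiv c>0$. Then there are a program as in Example 9 and a nonempty open set of initial multipliers for which all subproblems have minimizers and every run stalls.*

*Proof.* By scaling, assume $c=1$. Put $\omega=\ln\phi'$. Then $\omega(0)=0$, $\omega'(0)=1$ and $\omega(t_0)<t_0$.

*The data.* Choose $t_1$ with $\omega(t_0)<t_1<t_0$. Consider a $1$-periodic step function that equals $t_0$ on a fraction $\varrho$ of the period and $-\varrho t_1$ on the rest. Its mean is $\varrho(t_0-t_1)+o(\varrho)$. The mean of its composition with $\omega$ is $\varrho(\omega(t_0)-t_1)+o(\varrho)$. Taking $\varrho$ small and mollifying, we obtain a $1$-periodic $C^\infty$ function $\xi_0<b$ with

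$$\int_0^1\xi_0=:2\epsilon>0,\qquad\int_0^1\omega(\xi_0)<0 .$$

For small $s\in(0,1]$ we also have $s(\epsilon-\xi_0)<b$ and

$$\int_0^1\omega(s(\epsilon-\xi_0))=-s\epsilon+o(s)<0.$$

Riemann sums of a continuous periodic function converge uniformly with respect to shifts. Hence there are $\gamma>0$ and a positive integer $P$ such that $\xi(\tau)=\xi_0(\tau/P)$ satisfies, for every real $\tau$,

$$\sum_{j=1}^P\omega(\xi(\tau+j))\le-3\gamma P,\qquad\sum_{j=1}^P\omega\big(s(\epsilon-\xi(\tau+j))\big)\le-3\gamma P. \tag{14}$$

Use Example 9 with $\zeta(v)=\xi(1/v)$ and $a(v)=\exp(-v^{-1/2})$.

*One iteration.* Put $\tau=1/\lambda_1$, and suppose that

$$\lambda_2,\lambda_3\le e^{-\gamma\tau/2}. \tag{15}$$

The following estimates hold as $\tau\to\infty$, uniformly under (15).

In Lemma 10 we have $\tau\bar v\to1$ and $1/\bar v=\tau/\phi'(-\bar v)=\tau+1+o(1)$. The values $g_2(\bar x)$ and $g_3(\bar x)$ stay in a compact subset of $(-\infty,b)$, so $z=O(e^{-\gamma\tau/2})$. On the sublevel set considered in that lemma, (13) gives $v=\bar v+O(e^{-\gamma\tau/4})$. Consequently $1/v=\tau+1+o(1)$ and $A(v)\ge e^{-2\sqrt\tau}$. Using (13) again,

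$$u=\zeta(v)+O\big(\sqrt z/A(v)\big)=\xi(\tau+1)+o(1).$$

The sublevel set thus lies in a compact subset of the open domain of $L$, so a minimizer exists. For every minimizer, the updated values satisfy

$$\begin{aligned}\tau^+&=\tau/\phi'(-v)=\tau+1+o(1),\\ \ln(\lambda_2^+/\lambda_2)&=\omega(\xi(\tau+1))+o(1),\\ \ln(\lambda_3^+/\lambda_3)&=\omega\big(s(\epsilon-\xi(\tau+1))\big)+o(1).\end{aligned} \tag{16}$$

*One period.* For a large $\tau_0$, let

$$\mathcal U=\{\lambda>0:\ \tau>\tau_0,\ \ \lambda_2,\lambda_3<e^{-\gamma\tau}\}.$$

Start in $\mathcal U$. By (16), each iteration changes $\tau$, $\ln\lambda_2$ and $\ln\lambda_3$ by a bounded amount. So (15) remains valid for $P$ iterations if $\tau_0$ is large.

By (14), (16) and uniform continuity, these $P$ iterations increase $\tau$ by an amount in $[P/2,2P]$. They decrease each of $\ln\lambda_2$ and $\ln\lambda_3$ by at least $2\gamma P$. The new multiplier is therefore again in $\mathcal U$.

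By induction, $\tau\to\infty$. Hence $\lambda^k\to0$ and $v^k\to0$, and (13) gives $f(x^k)\to0$. □

Combining Theorems 7 and 11 gives the main result.

**Theorem 12.** *Let $\phi$ satisfy $(A_1)$–$(A_3)$, and let $c_k\equiv c>0$. The following statements are equivalent.*

1. *$\phi'(t)\ge e^t$ for all $t<b$.*
2. *For every feasible convex program (P) with a dual solution, the multipliers of every run have finite length and converge to a dual solution.*
3. *For every program on $\mathbb R^2$ with a $C^\infty$ convex objective, three affine inequality constraints, a Slater point and a dual solution, the multipliers of every run have a limit point that solves (D).*

*Proof.* Theorem 7 gives $(1)\Rightarrow(2)$, and $(2)\Rightarrow(3)$ is immediate. If (1) fails, Theorem 11 shows that (3) fails. □

The usual response to persistent infeasibility is to increase the penalty parameter. For $\phi_1$, $\phi_2$ and $\phi_3$, which all satisfy the hypothesis of the next theorem, a geometric increase does not prevent failure.

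**Theorem 13.** *Let $b=+\infty$. Suppose there is $p>0$ such that, for every $r>0$,*

$$\phi'(rt)\,\phi'(-t)=O(t^{-p})\qquad(t\to+\infty). \tag{17}$$

*Let $c_k=c_0\gamma^k$ with $c_0>0$ and $\gamma>1$. Then the conclusion of Theorem 11 holds for these parameters.*

*Proof.* By scaling and renumbering, we may take $c_k=\gamma^k$ and start at an arbitrarily large index $k_0$. By (17), $\phi'(-t)\to0$, so there is $\sigma>0$ with $\phi'(-\sigma)=1/\gamma$. Use Example 9 with

$$\epsilon=\tfrac14,\qquad s=1,\qquad\zeta(v)=\cos\big(\pi\log_\gamma(v/\sigma)\big),\qquad a(v)=\exp(-|\ln v|^{3/2}).$$

Choose $\varrho\in(0,\sigma/4)$ so that $|c_kv-\sigma|\le2\varrho$ implies $|\zeta(v)-(-1)^k|\le\frac1{16}$.

Let $i(k)=2$ for even $k$ and $i(k)=3$ for odd $k$. On the set

$$Q_k=\{(u,v):|u-(-1)^k|\le\tfrac18,\ 0<v\le\tfrac18\}$$

we have

$$\tfrac34\le g_{i(k)}\le\tfrac{11}8,\qquad g_{i(k+1)}\le-\tfrac12. \tag{18}$$

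Put $Y_k=c_k\lambda_1^k/\gamma$ and $z_k=\exp(-k^{7/4})$. We show by induction that

$$|Y_k-\sigma|<\varrho-\frac1k,\qquad\lambda^k_{i(k)}\phi'(2c_k)<z_k,\qquad\lambda^k_{i(k+1)}<z_{k-1}. \tag{19}$$

For $k=k_0$, these inequalities define a nonempty open set of multipliers.

Assume (19) at index $k$. By (17), and because $z_{k+1}/z_{k-1}=\exp(-O(k^{3/4}))$, we have for large $k_0$

$$\lambda^k_{i(k+1)}\phi'(-c_k/2)\,\phi'(2c_{k+1})\le z_{k-1}\,O(\gamma^{-pk})<z_{k+1}. \tag{20}$$

In Lemma 10, the number $S=c_k\bar v$ satisfies $S=\gamma Y_k\phi'(-S)$. If $S>\sigma$, then $S\le Y_k$. If $S<\sigma$, then $S\ge Y_k$. Hence $|S-\sigma|\le|Y_k-\sigma|$, and so $\bar x\in Q_k$. Since $\phi'(2c_{k+1})\ge1$, (18)–(20) give $z\le2z_k$.

By (13), the sublevel set is bounded, so minimizers exist. Each minimizer satisfies $c_kv^k=S+O(\gamma^k\sqrt{z_k})$. Thus $A(v^k)=\exp(-O(k^{3/2}))$, and (13) gives $u^k=\zeta(v^k)+o(1)$. It follows that $x^k\in Q_k$.

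Now (18)–(20) yield the last two inequalities of (19) at index $k+1$. Since $\phi'$ is locally Lipschitz,

$$Y_{k+1}=\gamma Y_k\phi'(-c_kv^k)=S+O(\gamma^k\sqrt{z_k}).$$

For large $k_0$, the error term is smaller than $1/k-1/(k+1)$. This gives the first inequality and completes the induction.

By (19) and (13), the run stalls. □

**Remark 14.** By (18), the largest constraint violation in Theorem 13 is never halved from one iteration to the next. A rule that multiplies $c$ by $\gamma$ whenever the violation is not halved would therefore keep producing this schedule.

The failures in Theorems 11 and 13 can also be started from $\lambda^0=(1,\dots,1)$, at the cost of more constraints. Repeat $g_1$ exactly $N$ times and multiply $f$ by a large number $\Lambda$. This is equivalent to starting from $(N/\Lambda,1/\Lambda,1/\Lambda)$, which lies in the relevant open set for suitable $N$ and $\Lambda$.

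## 4 Conclusion

For convex programs with exact subproblem solutions and one fixed penalty parameter, the inequality $\phi'(t)\ge e^t$ decides whether nonlinear rescaling is globally convergent. The exponential method is the borderline case. When the inequality holds and a dual solution exists, the multipliers have finite length and the objective errors are summable. When it fails, the algorithm can converge to a wrong value on a smooth nondegenerate problem.

The counterexamples do not apply to methods with parameters of order $1/\lambda_i$, nor to the algorithm of [24], which keeps an additional quadratic term. Their objectives are smooth but not analytic, and we do not know whether such failures occur for analytic data. We also leave open the exact condition on $\phi$ for convergence under all unbounded parameter sequences.

## References

[1] A. Auslender, M. Teboulle, S. Ben-Tiba, Interior proximal and multiplier methods based on second order homogeneous kernels, *Math. Oper. Res.* 24, 1999, pp. 645–668.

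[2] H. H. Bauschke, J. Bolte, M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, *Math. Oper. Res.* 42, 2017, pp. 330–348.

[3] A. Ben-Tal, M. Zibulevsky, Penalty/barrier multiplier methods for convex programming problems, *SIAM J. Optim.* 7, 1997, pp. 347–366.

[4] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* 195, 2022, pp. 553–603.

[5] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.* 25, 2015, pp. 1211–1239.

[6] J. C. Gilbert, C. C. Gonzaga, E. Karas, Examples of ill-behaved central paths in convex optimization, *Math. Program.* 103, 2005, pp. 63–94.

[7] M. R. Hestenes, Multiplier and gradient methods, *J. Optim. Theory Appl.* 4, 1969, pp. 303–320.

[8] A. N. Iusem, B. F. Svaiter, M. Teboulle, Entropy-like proximal methods in convex programming, *Math. Oper. Res.* 19, 1994, pp. 790–814.

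[9] B. W. Kort, D. P. Bertsekas, A new penalty function method for constrained minimization, *Proc. IEEE Conference on Decision and Control*, 1972, pp. 162–166.

[10] N. Lebedeva, S. Ohta, V. Zolotov, Self-contracted curves in spaces with weak lower curvature bound, *Int. Math. Res. Not.*, 2021, pp. 8623–8656.

[11] H. Lu, R. M. Freund, Y. Nesterov, Relatively smooth convex optimization by first-order methods, and applications, *SIAM J. Optim.* 28, 2018, pp. 333–354.

[12] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata* 38, 1991, pp. 211–227.

[13] R. A. Polyak, Modified barrier functions (theory and methods), *Math. Program.* 54, 1992, pp. 177–222.

[14] R. A. Polyak, Log-sigmoid multipliers method in constrained optimization, *Ann. Oper. Res.* 101, 2001, pp. 427–460.

[15] R. A. Polyak, Nonlinear rescaling vs. smoothing technique in convex optimization, *Math. Program.* 92, 2002, pp. 197–235.

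[16] R. A. Polyak, M. Teboulle, Nonlinear rescaling and proximal-like methods in convex optimization, *Math. Program.* 76, 1997, pp. 265–284.

[17] M. J. D. Powell, A method for nonlinear constraints in minimization problems, in *Optimization* (R. Fletcher, ed.), Academic Press, 1969, pp. 283–298.

[18] R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, *Math. Oper. Res.* 1, 1976, pp. 97–116.

[19] P. J. S. Silva, J. Eckstein, C. Humes, Rescaling and stepsize selection in proximal methods using separable generalized distances, *SIAM J. Optim.* 12, 2001, pp. 238–261.

[20] E. Stepanov, Y. Teplitskaya, Self-contracted curves have finite length, *J. London Math. Soc.* 96, 2017, pp. 455–481.

[21] M. Teboulle, Entropic proximal mappings with applications to nonlinear programming, *Math. Oper. Res.* 17, 1992, pp. 670–690.

[22] M. Teboulle, Convergence of proximal-like algorithms, *SIAM J. Optim.* 7, 1997, pp. 1069–1083.

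[23] P. Tseng, D. P. Bertsekas, On the convergence of the exponential multiplier method for convex programming, *Math. Program.* 60, 1993, pp. 1–19.

[24] X. Zhu, J. Tang, J. Wang, S. Ding, *Multiplier algorithm based on a new augmented Lagrangian function*.

[25] V. Zolotov, Sets with small angles in self-contracted curves, arXiv preprint, 2018.
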